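\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Phase Transition in the Minimax Distortion of Differentially Private Cut Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider releasing a graph on $m$ vertices once, under pure $\epsilon$-differential privacy for edges, so that each cut of each graph can be estimated with small expected absolute error. Wang, Ying and Zhang used randomized response to bound the minimax distortion of this problem by $O(m/\epsilon)$. We determine how far that bound can be improved. For large $m$ and all $0<\epsilon\le1$, the minimax distortion is
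\[
\min\bigl\{m/\epsilon,\ m^{5/4}/\sqrt{\epsilon},\ m^2\bigr\}
\]
up to a factor $O((\ln m)^{1/4})$, and up to a constant factor when $\epsilon\ge m^{-1/2}$. It is $o(m^2)$ if and only if $\epsilon m^{3/2}\to\infty$. In contrast, reading the answers directly from a synthetic graph requires $\epsilon=\Omega(1/m)$ for such accuracy.

The upper bound is a special case of a general one. For any class of $k\ge2$ bounded statistical queries on $n$ binary rows, known to the curator, we obtain unnormalized per-query error $O((\ln k)^{1/4}\sqrt{n/\epsilon})$ under pure privacy, up to the fourth root of a logarithm of the relative accuracy. For $n^2\le k\le2^n$, some class forces the smallest of this rate, the error of randomized response, and $n$. The mechanism samples from a strongly log-concave likelihood envelope. We make no claim about its running time.
\end{abstract}

\section{Introduction}
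A social network is often published once and then studied by many analysts, each of whom needs only a few statistics. The curator may know what kind of statistics will be needed, for example the numbers of edges between groups of users, without knowing which groups will be examined. Differential privacy \cite{DMNS06} limits what such a release reveals about any one edge. The accuracy that remains possible depends on what is promised to the analysts.

Wang, Ying and Zhang \cite{WYZ14} formulated one such promise. A mechanism releases a synthetic database, and every query is answered by its own estimator. The \emph{minimax distortion} is the least expected error that can be guaranteed for every pair of a query and a database. This is weaker than asking that all answers be accurate simultaneously. It is stronger than asking that the average answer be accurate, since the worst query may depend on the database.

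For the class of all statistical queries, they showed that randomized response is optimal in its dependence on the database size, and they left open the joint dependence on the privacy level. Their application was the cut function of a graph on $m$ vertices, for which they proved
\begin{equation}\label{eq:wyz}
\D^{\mathrm C}_\epsilon\le\frac{1+e^{-\epsilon}}{1-e^{-\epsilon}}\,m
\end{equation}
under absolute error. No lower bound was given. Randomized response makes no use of the fact that there are only $2^{O(m)}$ cuts among the $2^{m^2}$ subset sums of the adjacency matrix. Mechanisms that do use this fact have worst-case error about $m^{3/2}/\sqrt\epsilon$. That is the geometric mean of $m/\epsilon$ and the trivial bound $m^2$, so it never beats both. We are led to ask: \emph{can a curator who knows that only cuts will be queried do better than \eqref{eq:wyz}, and if so, by how much?}

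The answer changes at $\epsilon=m^{-1/2}$. For $\epsilon=m^{-\beta}$, our bounds give
\begin{equation}
\D^{\mathrm C}_\epsilon=
\begin{cases}
\Theta(m^{1+\beta}), & 0\le\beta\le1/2,\\
m^{5/4+\beta/2+o(1)}, & 1/2<\beta<3/2,\\
\Theta(m^2), & \beta\ge3/2.
\end{cases}
\end{equation}
At $\epsilon=1/m$, for instance, \eqref{eq:wyz} says nothing, while the true distortion is $m^{7/4+o(1)}$.

\subsection*{Contributions}
Throughout, $0<\epsilon\le1$, the rows of the database are binary, and errors are not normalized.

1) For every class of $k\ge2$ statistical queries with coefficients in $[-1,1]$, we construct a purely private mechanism with distortion $O((\ln k)^{1/4}\sqrt{n/\epsilon})$, up to the fourth root of a logarithm of the relative accuracy (Theorem~\ref{thm:main}). In particular, the distortion is $o(n)$ as soon as $\epsilon n/\sqrt{\ln k}\to\infty$. Simultaneous accuracy can require $\epsilon n=\Omega(\ln k)$.

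2) We prove a lower bound, valid for all mechanisms and estimators, which shows that the exponent $1/4$ is optimal for a worst-case class. The hard queries are combinatorial rectangles, so the bound applies to cuts of graphs (Theorem~\ref{thm:cut}) and of hypergraphs of fixed arity (Proposition~\ref{prop:hyper}). Both bounds cover every moment of the error from the first to order $\ln k$, and thus interpolate between per-query and simultaneous accuracy.

3) We conclude that the customized estimators advocated in \cite{WYZ14} give a polynomial advantage. For cuts, the privacy level needed for a small constant relative distortion is of order $m^{-3/2}$ with estimators, and at least of order $m^{-1}$ without them (Proposition~\ref{prop:plug}).

\subsection*{Related Work}
Private cut release was studied by Gupta, Roth and Ullman \cite{GRU12}, who analyzed both randomized response and iterative mechanisms. Blocki et al.\ \cite{BBDS12} gave per-query guarantees with multiplicative error that improve on randomized response for small vertex sets. Eli\'a\v{s} et al.\ \cite{EKKL20} obtained simultaneous error $\widetilde O(\sqrt{m|E|/\epsilon})$ for graphs with $|E|$ edges under approximate privacy, with a nearly matching lower bound. When multiplicative error is allowed, recent work achieves additive error nearly linear in $m$ \cite{LM26,EKK26}; the tight bound of \cite{LM26} for weighted graphs is of order $m\ln m/\epsilon$ at constant multiplicative error. To our knowledge, no earlier worst-case bound for unweighted graphs is of smaller order than $\min\{m/\epsilon,m^2\}$. Without privacy, a gap between per-cut and simultaneous guarantees is known for the size of sketches \cite{ACKQWZ16}.

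For general classes, private multiplicative weights \cite{HR10} gives simultaneous error proportional to $\sqrt{\ln k}$ under approximate privacy. Fitzsimons \cite{Fit26} and Zou \cite{Zou26} recently reached the square-root rate under pure privacy. Applied to the universe $[n]\times\{0,1\}$, their bound is $O(\sqrt{n\ln k\ln n/\epsilon})$. The dependence on $k$ disappears for the error averaged over the queries \cite{NTZ13,Nik23}, but such a guarantee does not control the minimax distortion. Lower bounds of order about $\sqrt n$ for general subset sums at a constant privacy level go back to \cite{DN03,MMPRTV10}.

Several of our ingredients are borrowed. Approximating a database by a short combination of queries is the weak regularity method \cite{FK99,TTV09}. Making a family of distributions private through an upper envelope of its likelihoods is the approach of Fitzsimons \cite{Fit26}, which is related to the extension theorem of \cite{BCSZ18}. Zou \cite{Zou26} uses the diagonal of a soft-maximum Hessian and a one-sided curvature bound on a log-likelihood. Exponential mechanisms \cite{MT07} with a Gaussian regularizer are analyzed in \cite{GLL22}. The use of Gaussian concentration to replace $\ln k$ by $\sqrt{\ln k}$ was suggested by the argument of Arora, Rao and Vazirani \cite{ARV09}. Bounds on the trace of the Fisher information are familiar in local privacy \cite{BCO20}. The new elements here are a reference family that hides most of the information needed for simultaneous accuracy, an envelope that preserves its strong log-concavity, and the hard distribution that matches them.

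\subsection*{Paper Organization}
Sections~\ref{sec:model} and~\ref{sec:minimax} define the model and the distortion. Section~\ref{sec:stat} presents the bounds for statistical queries, and Section~\ref{sec:general} extends them to concentrated privacy. Section~\ref{sec:cut} treats cuts, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line. Information is measured in nats. A random variable $\xi$ is \emph{$\sigma$-subgaussian} if $\E e^{\tau\xi}\le e^{\tau^2\sigma^2/2}$ for all real $\tau$. It then has mean zero, variance at most $\sigma^2$, tails $\Pr\{|\xi|>\tau\}\le2e^{-\tau^2/2\sigma^2}$, and moments $(\E|\xi|^p)^{1/p}\le C\sigma\sqrt p$. The maximum of $N$ such variables has mean at most $\sigma\sqrt{2\ln N}$.

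\section{Model}\label{sec:model}
We use the model of \cite{WYZ14} with one binary attribute per row. A database is a vector $x\in\{0,1\}^n$, and two databases are \emph{neighbors} if they differ in one row.

\begin{definition}[\cite{DMNS06}]
A mechanism $\M$ is \emph{$\epsilon$-differentially private} if $\Pr\{\M(x)\in\mathcal K\}\le e^\epsilon\Pr\{\M(x')\in\mathcal K\}$ for all neighbors $x,x'$ and all measurable $\mathcal K$.
\end{definition}

A statistical query adds up a bounded function of each row, and different rows may use different functions. For binary rows, after a shift and a scaling, this takes the following form.

\begin{definition}
A \emph{statistical query} is a vector $q\in[-1,1]^n$, with answer $q(x)=\ip qx$. For a finite nonempty class $\Q$ of such queries, let $\|u\|_\Q=\max_{q\in\Q}|\ip qu|$.
\end{definition}

The mechanism may depend on the class $\Q$, but not on the query that is eventually asked. It releases $Y=\M(x)$, and the query $q$ is answered by $\hat q(Y)$. As in \cite{WYZ14}, we require that $Y\in\{0,1\}^n$ and that the estimator $\hat q$ be \emph{proper}, meaning that its values lie in $q(\{0,1\}^n)$. Our upper bound obeys both requirements, and our lower bound needs neither.

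\section{Minimax Distortion}\label{sec:minimax}
For $p\ge1$, the minimax distortion of order $p$ is
\begin{equation}\label{eq:minimax}
\D_{\epsilon,p}(\Q)=\inf_{\M}\ \max_{q\in\Q}\ \min_{\hat q}\ \max_{x\in\{0,1\}^n}
\bigl(\E|\hat q(\M(x))-q(x)|^p\bigr)^{1/p},
\end{equation}
where $\M$ ranges over $\epsilon$-differentially private mechanisms. It is nondecreasing in $p$. The cases $p=1$ and $p=2$ correspond to the absolute and squared errors of \cite{WYZ14}.

Larger orders describe analysts with several queries. If every query has error at most $D$ in the $p$th moment, then the maximum error over any fixed set of at most $e^p$ queries is at most $eD$ in the $p$th moment. Hence the order $p=\ln|\Q|$ amounts to simultaneous accuracy.

\section{Statistical Queries}\label{sec:stat}
The rate that governs our bounds is
\begin{equation}\label{eq:rate}
R_{\epsilon,p}(n,L)=\min\biggl\{\frac{\sqrt{pn}}{\epsilon},\ (pL)^{1/4}\sqrt{\frac n\epsilon},\ n\biggr\}.
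\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$, $1\le p\le L$ and $R=R_{\epsilon,p}(n,L)$.
\begin{enumerate}
\item Every class $\Q\subseteq[-1,1]^n$ with $2|\Q|\le e^L$ satisfies
\begin{equation}\label{eq:upper}
\D_{\epsilon,p}(\Q)\le C\min\biggl\{\frac{\sqrt{pn}}\epsilon,\ R\Bigl(\ln\frac{en}R\Bigr)^{1/4}\biggr\}.
\end{equation}
\item If $n$ exceeds an absolute constant and $2\ln n\le L\le n$, there is a class $\Q\subseteq\{0,1\}^n$, depending only on $n$ and $L$, such that $2|\Q|\le e^L$ and $\D_{\epsilon,p}(\Q)\ge cR$.
\end{enumerate}
\end{theorem}

The first term in \eqref{eq:rate} is the error of randomized response, and it is the smallest of the three when $\epsilon\ge\sqrt{p/L}$ and $L\le n$. In that range the two bounds agree up to a constant. They also agree up to a constant whenever $R/n$ is bounded away from zero.

\emph{Remark.} Elsewhere a gap remains, of at most $C(\ln(en/R))^{1/4}$. It depends only on the relative accuracy $R/n$.

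\subsection{Upper Bound on the Minimax Distortion}
Under randomized response, the error of the unbiased estimator of \cite{WYZ14} is a sum of $n$ independent centered terms, each confined to an interval of length $(e^\epsilon+1)/(e^\epsilon-1)\le3/\epsilon$. By Hoeffding's lemma, its $p$th moment norm is at most $C\sqrt{pn}/\epsilon$. Moving an estimate to the nearest point of $q(\{0,1\}^n)$ makes it proper and at most doubles its error. Any proper estimator has error at most $n$. It therefore remains to prove \eqref{eq:upper} when
\[
R=(pL)^{1/4}\sqrt{n/\epsilon}\le n,
\]
which we assume in this subsection. Set $\lambda=\ln(en/R)\ge1$ and
\begin{equation}\label{eq:par}
B=R\lambda^{1/4},\quad \Delta=\frac{\sqrt{nL}}B,\quad \sigma=\frac{6B}{\sqrt{pn}},\quad
\kappa=\frac16\sqrt{\frac pL},\quad \eta=\frac1{\kappa\sigma^2},\quad K=2\sqrt\lambda .
\end{equation}
Our target is distortion $O(B)$. Direct substitution gives
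\begin{equation}\label{eq:rel}
\kappa\sigma\Delta=1,\qquad \kappa\le\frac16,\qquad \sigma\ge6,\qquad
\eta=\frac{\epsilon}{6\sqrt\lambda},\qquad 2\eta(K+1)\le\epsilon .
\end{equation}

We first replace the database by a vector that has nearly the same answers and reacts only weakly to any one row. Define a soft maximum and its Moreau envelope by
\begin{equation}\label{eq:psi}
\Phi(u)=\frac nL\ln\biggl(\frac1{|\Q|}\sum_{q\in\Q}\cosh\frac{L\ip qu}B\biggr),\qquad
\Psi(z)=\min_{u\in\R^n}\Bigl\{\frac12\|z-u\|^2+\Phi(u)\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:stable}
The function $\Psi$ is smooth, convex, even and nonnegative. Its gradient $h=\nabla\Psi$ satisfies $0\preceq\nabla h\preceq I$, and every row and column of $\nabla h$ has Euclidean norm at most $\Delta$. For all $z,v\in\R^n$,
\begin{equation}\label{eq:approx}
\|z-h(z)\|_\Q\le B+\frac B{2n}\|z-v\|^2+\|v\|_\Q .
\end{equation}
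These statements hold for every $B>0$, with $\Delta=\sqrt{nL}/B$.
\end{lemma}

The proof is in Appendix~\ref{app:stable}. The lemma explains the exponent $1/4$. The vector $h(x)$ has bias $O(B)$ and Euclidean sensitivity $\Delta$. Gaussian noise of scale $\Delta/\epsilon$ changes one answer by about $\sqrt n\Delta/\epsilon=n\sqrt L/(\epsilon B)$, and the two errors balance at $B=L^{1/4}\sqrt{n/\epsilon}$.

Gaussian noise is not purely private, and to repair it we need to control the curvature of the log-likelihood as a function of $x$. The Gaussian log-likelihood contains the term $\ip y{h(x)}/\sigma^2$, whose curvature involves third derivatives of $\Psi$. But $\ip y{h(x)}$ is a directional derivative of $\Psi$, so we can replace it by a difference quotient with step $\kappa$. This gives the \emph{reference densities}
\begin{equation}\label{eq:ref}
f_x(y)=\exp\Bigl(-\frac{\|y\|^2}{2\sigma^2}-\eta\Psi(x-\kappa y)+U(x)\Bigr),\qquad x,y\in\R^n,
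\end{equation}
where $U(x)$ makes $f_x$ integrate to one. Let $\mu(x)$ be the mean of $f_x$.

\begin{lemma}\label{lem:ref}
We have $0\preceq\nabla^2U\preceq\eta I$ on $\R^n$. For every $x\in\{0,1\}^n$,
\begin{equation}\label{eq:refbias}
\|\mu(x)\|\le\sqrt n,\qquad \|x-(1+\kappa)\mu(x)\|_\Q\le3B .
\end{equation}
Moreover, when $y\sim f_x$, every coordinate of $\xi(y)=\eta^{-1}\nabla_x\ln f_x(y)$ is $1$-subgaussian.
\end{lemma}

The proof is in Appendix~\ref{app:ref}. Thus one row typically changes the log-likelihood by $O(\eta)$. To enforce such a bound at every output, we pass to an envelope. For $x\in\{0,1\}^n$, define a probability density $g_x$ by
\begin{equation}\label{eq:env}
g_x(y)\ \propto\ \max_{w\in[0,1]^n}f_w(y)\,e^{-\eta J_x(w)},\qquad
J_x(w)=\|w-x\|^2+K\|w-x\|_1 .
\end{equation}
The maximum runs over the solid cube, and the penalty has a quadratic part. These two choices keep the envelope strongly log-concave, so that only its mean has to be compared with that of $f_x$.

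\begin{lemma}\label{lem:env}
Sampling $y\sim g_x$ is $\epsilon$-differentially private. The function $-\ln g_x(y)-\|y\|^2/(2\sigma^2)$ is convex, and the mean $\tilde\mu(x)$ of $g_x$ satisfies
\begin{equation}\label{eq:envbias}
\|\tilde\mu(x)\|\le3\sqrt n,\qquad \|x-(1+\kappa)\tilde\mu(x)\|_\Q\le5B .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:env}. The linear estimator $(1+\kappa)\ip qy$ therefore has bias at most $5B$, and its fluctuations are subgaussian of scale $O(\sigma\sqrt n)=O(B/\sqrt p)$. The last step fits the release into $n$ bits.

\begin{lemma}\label{lem:code}
There are a randomized map from $y$ to $Y\in\{0,1\}^n$, which does not use $x$, and proper estimators $\hat q$ such that $(\E|\hat q(Y)-q(x)|^p)^{1/p}\le CB$ for all $q\in\Q$ and $x\in\{0,1\}^n$ when $y\sim g_x$.
\end{lemma}

The proof is in Appendix~\ref{app:code}. Since post-processing preserves privacy, part 1 of Theorem~\ref{thm:main} follows.

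\subsection{Lower Bound on the Minimax Distortion}\label{sec:lower}
Let $a$ be a positive integer and $b$ a power of two with $ab\le n$. Index $ab$ rows of the database by $[a]\times[b]$ and set the others to zero. Let $H_b$ be the Sylvester--Hadamard matrix of order $b$, that is, a tensor power of $\bigl(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr)$. Each column splits $[b]$ into its positive and negative sets. Let $\mathcal T_b$ collect these sets, and put
\[
\Q_{a,b}=\{\mathbf 1_{S\times T}: S\subseteq[a],\ T\in\mathcal T_b\},\qquad |\Q_{a,b}|\le2^{a+1}b .
\]
Fix $\theta=10^{-5}$. We have not tried to optimize the constants.

\begin{lemma}\label{lem:lower}
If $0<\epsilon\le1$ and $1\le p\le\theta^2a$, then $\D_{\epsilon,p}(\Q_{a,b})\ge cR_{\epsilon,p}(ab,a)$. This remains true for mechanisms with arbitrary range and for arbitrary real-valued estimators.
\end{lemma}

The proof, in Appendix~\ref{app:lower}, correlates the query with the database. Independent uniform choices, as used in \cite{WYZ14}, leave an uncertainty of only $O(\sqrt n)$ however small $\epsilon$ is. We instead superimpose $r$ hidden rank-one sign patterns, each of which shifts its own answer by about $ab/\sqrt r$. A private release carries $O(\epsilon^2ab\max\{b,r\}/r)$ nats about all the patterns together, so some pattern receives at most a $1/r$ share. An accurate answer for that pattern requires $\Omega(p)$ nats. The two branches of $\max\{b,r\}$ give the two nontrivial terms of \eqref{eq:rate}.

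To deduce part 2 of Theorem~\ref{thm:main}, take $a=\lfloor L/2\rfloor$ and let $b$ be the largest power of two not exceeding $n/a$. Then $ab>n/2$. Since $b\le n\le e^{L/2}$, for large $n$ we have
\[
2|\Q_{a,b}|\le4\cdot2^{L/2}e^{L/2}\le e^L .
\]
For large $n$, the order $p'=\min\{p,\theta^2a\}$ satisfies $p'\ge1$ and $p'\ge cp$. Lemma~\ref{lem:lower} and monotonicity in the order give $\D_{\epsilon,p}(\Q_{a,b})\ge cR_{\epsilon,p'}(ab,a)\ge cR_{\epsilon,p}(n,L)$.

\section{Generalization}\label{sec:general}
The lower bound uses only a second-moment consequence of privacy. A mechanism is \emph{$\frac12\epsilon^2$-zero-concentrated private} if, for every $\alpha>1$, its output distributions on neighbors have R\'enyi divergence of order $\alpha$ at most $\alpha\epsilon^2/2$. Bun and Steinke \cite{BS16} showed that this holds for every $\epsilon$-differentially private mechanism. It also holds for adding Gaussian noise of standard deviation $\Delta/\epsilon$ to each coordinate of a map of Euclidean sensitivity $\Delta$.

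\begin{prop}\label{prop:zcdp}
If the infimum in \eqref{eq:minimax} is taken over $\frac12\epsilon^2$-zero-concentrated private mechanisms with arbitrary range, then Lemma~\ref{lem:lower} still holds, and Theorem~\ref{thm:main} holds with the right side of \eqref{eq:upper} replaced by $CR$.
\end{prop}

\begin{proof}
Randomized response and a constant answer give the first and third terms of \eqref{eq:rate}. For the second, apply Lemma~\ref{lem:stable} with $B=(pL)^{1/4}\sqrt{n/\epsilon}$, and add Gaussian noise of standard deviation $\Delta/\epsilon$ to $h(x)$. Taking the inner product with $q$ gives bias at most $3B/2$, by \eqref{eq:approx} with $v=0$. The noise contributes at most $C\sqrt{pn}\Delta/\epsilon=CB$. The proof of Lemma~\ref{lem:lower} uses privacy only through \eqref{eq:fisher}, which is verified there for both notions.
\end{proof}

Any improvement of our lower bound would therefore have to use a property that distinguishes pure from concentrated privacy.

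\section{Application to Cut Function Release}\label{sec:cut}
Let $V$ be a set of $m$ vertices. As in \cite{WYZ14}, a graph is a database $x\in\{0,1\}^{V\times V}$, so $n=m^2$. The class $\Q^{\mathrm C}$ consists of the queries $q_{S,T}(x)=\sum_{(i,j)\in S\times T}x_{ij}$ for disjoint $S,T\subseteq V$. The quantity in \eqref{eq:wyz} is $\D^{\mathrm C}_\epsilon=\D_{\epsilon,1}(\Q^{\mathrm C})$.

\subsection{Graphs and Hypergraphs}
\begin{theorem}\label{thm:cut}
Let $m$ exceed an absolute constant, $0<\epsilon\le1$ and $1\le p\le m$. With
\[
R=\min\biggl\{\frac{m\sqrt p}{\epsilon},\ \frac{m^{5/4}p^{1/4}}{\sqrt\epsilon},\ m^2\biggr\},
\]
we have
\begin{equation}
cR\le\D_{\epsilon,p}(\Q^{\mathrm C})\le C\min\biggl\{\frac{m\sqrt p}\epsilon,\ R\Bigl(\ln\frac{em^2}R\Bigr)^{1/4}\biggr\}.
\end{equation}
In particular, $\D^{\mathrm C}_\epsilon=\Theta(m/\epsilon)$ for $m^{-1/2}\le\epsilon\le1$. As $m\to\infty$, $\D^{\mathrm C}_\epsilon=o(m^2)$ if and only if $\epsilon m^{3/2}\to\infty$.
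\end{theorem}

\begin{proof}
Here $R=R_{\epsilon,p}(m^2,m)$. Since $2|\Q^{\mathrm C}|\le2\cdot3^m\le e^{2m}$, part 1 of Theorem~\ref{thm:main} with $L=2m$ gives the upper bound. For the lower bound, let $a=b$ be the power of two in $(m/4,m/2]$. Identify $[a]$ and $[b]$ with disjoint sets of vertices, so that $\Q_{a,b}\subseteq\Q^{\mathrm C}$. Now apply Lemma~\ref{lem:lower} with the order $\min\{p,\theta^2a\}\ge cp$.

For $p=1$, the first term of $R$ is the smallest when $\epsilon\ge m^{-1/2}$, and $R/m^2\to0$ exactly when $\epsilon m^{3/2}\to\infty$. The last two claims follow, since $\tau(\ln(e/\tau))^{1/4}\to0$ as $\tau\to0$.
\end{proof}

\emph{Remark.} The same proof applies to simple undirected graphs, with one row for each unordered pair. The cut queries still have coefficients in $\{0,1\}$, and the hard graphs are bipartite.

For arity $d\ge2$, index the rows by $V^d$, and let $\Q^{(d)}$ consist of the queries $\mathbf 1_{S_1\times\dots\times S_d}$ with pairwise disjoint $S_1,\dots,S_d\subseteq V$.

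\begin{prop}\label{prop:hyper}
Fix $d\ge2$. For sufficiently large $m$, $0<\epsilon\le1$, $1\le p\le m$, $n=m^d$ and $R=R_{\epsilon,p}(m^d,m)$, the class $\Q^{(d)}$ satisfies \eqref{eq:upper} and $\D_{\epsilon,p}(\Q^{(d)})\ge cR$, with constants depending on $d$.
\end{prop}

\begin{proof}
The upper bound follows from $|\Q^{(d)}|\le(d+1)^m$. For the lower bound, take $d$ disjoint vertex sets whose common size $a$ is the power of two in $(m/(2d),m/d]$. Identify the first with $[a]$ and the product of the others with $[b]$, where $b=a^{d-1}$. Every column of $H_b=H_a^{\otimes(d-1)}$ is a tensor product of sign vectors. Hence every query in $\Q_{a,b}$ is a sum of at most $2^{d-1}$ queries in $\Q^{(d)}$. Add their estimators and apply Lemma~\ref{lem:lower} as before.
\end{proof}

For $p=1$, the transition is thus at $\epsilon=m^{-1/2}$ for every fixed arity.

\subsection{The Role of the Estimators}
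A standard packing argument \cite{HT10} shows that the range $m^{-3/2}\ll\epsilon\ll m^{-1}$ cannot be reached by treating the release as if it were the true graph.

\begin{prop}\label{prop:plug}
Let $m$ exceed an absolute constant. Suppose an $\epsilon$-differentially private mechanism outputs $Y\in[0,1]^{V\times V}$ with $\E|q(Y)-q(x)|\le m^2/400$ for all $x$ and all $q\in\Q^{\mathrm C}$. Then $\epsilon\ge c/m$.
\end{prop}

\begin{proof}
Fix disjoint vertex sets $V_1,V_2$ of size $a=\lfloor m/2\rfloor$. For $S\subseteq V_1$, let $x^S=\mathbf 1_{S\times V_2}$. On this input, the errors for the cuts $(S,V_2)$ and $(V_1\setminus S,V_2)$ add up to the $\ell_1$ distance between $Y$ and $x^S$ on $V_1\times V_2$. This distance has mean at most $a^2/20$, so it is at most $a^2/10$ with probability at least $1/2$. By the Gilbert--Varshamov bound, there are at least $e^{a/8}$ sets $S$ whose pairwise symmetric differences have size at least $a/4$. The corresponding events are disjoint. On the empty graph, each has probability at least $e^{-\epsilon a^2}/2$. Hence $\epsilon a^2\ge a/8-\ln2$.
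\end{proof}

The same conclusion holds for any mechanism whose expected maximum error over all cuts is at most $m^2/800$, because one can output a graph that best fits its answers. This justifies the comparison with simultaneous accuracy made in the introduction.

\section{Conclusion and Future Work}\label{sec:conclusion}
The bound of \cite{WYZ14} for cut queries is optimal up to a constant for $m^{-1/2}\le\epsilon\le1$. Below that range, and down to $\epsilon=m^{-3/2}$, the minimax distortion is $m^{5/4}/\sqrt\epsilon$ up to a factor $O((\ln m)^{1/4})$. Up to the same factor, cuts are as hard as any class of $2^{O(m)}$ statistical queries on $m^2$ binary rows.

We do not know whether the remaining logarithmic factor is needed under pure privacy. Our mechanism involves a sum over all cuts, and it would be useful to attain its distortion in polynomial time. The minimax distortion for sparse graphs is another natural question.

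\appendices

\section{Facts on Log-Concave Measures}
We use two classical results. The second combines the Bakry--\'Emery logarithmic Sobolev inequality with the Herbst argument.

\begin{fact}[\cite{Pre73}]\label{fact:prekopa}
If $F(x,y)$ is jointly convex and $\int e^{-F(x,y)}dy$ is finite and positive for every $x$, then $x\mapsto-\ln\int e^{-F(x,y)}dy$ is convex.
\end{fact}

\begin{fact}[\cite{BL00,Led01}]\label{fact:lsi}
Let $\nu$ be a probability measure on a Euclidean space with density proportional to $\exp(-\|y\|^2/(2\sigma^2)-\Xi(y))$, where $\Xi$ is finite and convex.
\begin{enumerate}
\item If a probability measure $\nu'$ has a positive, continuously differentiable density with respect to $\nu$, then
\[
\KL(\nu'\|\nu)\le\frac{\sigma^2}2\,\E_{\nu'}\Bigl\|\nabla\ln\frac{d\nu'}{d\nu}\Bigr\|^2 .
\]
\item If $F$ is $\Lambda$-Lipschitz, then $F-\E_\nu F$ is $\Lambda\sigma$-subgaussian under $\nu$.
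\end{enumerate}
\end{fact}

By part 2 and the variational formula for relative entropy, every vector $v$ satisfies $\ip v{\E_{\nu'}y-\E_\nu y}\le\KL(\nu'\|\nu)+\sigma^2\|v\|^2/2$. Optimizing over $v$ and using part 1 yields
\begin{equation}\label{eq:meanshift}
\|\E_{\nu'}y-\E_\nu y\|^2\le2\sigma^2\KL(\nu'\|\nu)\le\sigma^4\,\E_{\nu'}\Bigl\|\nabla\ln\frac{d\nu'}{d\nu}\Bigr\|^2 .
\end{equation}

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
\begin{proof}
The function $\Phi$ is smooth, even and nonnegative. Its Hessian is $nL/B^2=\Delta^2$ times the covariance matrix of a distribution supported on $\Q\cup(-\Q)\subseteq[-1,1]^n$. Hence $\Phi$ is convex, and the diagonal entries of $\nabla^2\Phi$ are at most $\Delta^2$. It follows from \eqref{eq:psi} that $\Psi$ is convex, even and nonnegative.

The minimizer $u(z)$ in \eqref{eq:psi} is the unique solution of $u+\nabla\Phi(u)=z$. It is smooth by the inverse function theorem, and differentiating $\Psi$ gives $h(z)=z-u(z)$. With $\Sigma=\nabla^2\Phi(u(z))$, we obtain
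\[
\nabla h(z)=I-(I+\Sigma)^{-1}=\Sigma(I+\Sigma)^{-1}.
\]
This matrix is symmetric and satisfies $0\preceq\nabla h\preceq I$ and $(\nabla h)^2\preceq\Sigma$. The squared norm of its $i$th row or column is therefore $((\nabla h)^2)_{ii}\le\Sigma_{ii}\le\Delta^2$.

Since $e^{|\tau|}/2\le\cosh\tau\le e^{|\tau|}$ and $2|\Q|\le e^L$,
\[
\frac nB\|u\|_\Q-n\le\Phi(u)\le\frac nB\|u\|_\Q\qquad\text{for all }u .
\]
Comparing the minimizer $u(z)$ with the candidate $v$ gives
\[
\frac nB\|u(z)\|_\Q-n\le\Phi(u(z))\le\Psi(z)\le\frac12\|z-v\|^2+\frac nB\|v\|_\Q ,
\]
which is \eqref{eq:approx}.
\end{proof}

\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}
\begin{proof}
Expectations are over $y\sim f_x$, and $z=x-\kappa y$. Because $\Psi\ge0$ and $h$ is Lipschitz, the Gaussian factor in \eqref{eq:ref} justifies differentiation under the integral and integration by parts. The function $U$ is convex by Fact~\ref{fact:prekopa}. Also,
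\[
\nabla U(x)=\eta\,\E h(z),\qquad
\nabla^2U(x)=\eta\,\E\nabla h(z)-\eta^2\operatorname{Cov}(h(z))\preceq\eta I .
\]
Since $\eta\kappa=\sigma^{-2}$,
\begin{equation}\label{eq:yscore}
\nabla_y\ln f_x(y)=\sigma^{-2}\bigl(h(x-\kappa y)-y\bigr).
\end{equation}
The left side has mean zero, so
\begin{equation}\label{eq:stein}
\mu(x)=\E h(z)=\eta^{-1}\nabla U(x).
\end{equation}
As $\Psi$ is even, so is $U$, and $\mu(0)=0$. Thus $\mu(x)=\Gamma x$, where $\Gamma=\eta^{-1}\int_0^1\nabla^2U(\tau x)\,d\tau$ satisfies $0\preceq\Gamma\preceq I$. For $x\in\{0,1\}^n$, this gives $\|\mu(x)\|\le\sqrt n$ and $\|x-\kappa\mu(x)\|\le\sqrt n$.

By \eqref{eq:stein}, $x-(1+\kappa)\mu(x)=\E[z-h(z)]$. Apply \eqref{eq:approx} with $v=-\kappa(y-\mu(x))$, for which $z-v=x-\kappa\mu(x)$. Jensen's inequality gives
\[
\|x-(1+\kappa)\mu(x)\|_\Q\le\frac32B+\kappa\,\E\|y-\mu(x)\|_\Q .
\]
By Fact~\ref{fact:lsi}, each of the at most $e^L$ variables $\pm\ip q{y-\mu(x)}$ is $\sigma\sqrt n$-subgaussian. The last term is therefore at most $\kappa\sigma\sqrt{2nL}=\sqrt2B$, which proves \eqref{eq:refbias}.

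Finally, \eqref{eq:ref} and \eqref{eq:stein} give $\xi(y)=\mu(x)-h(x-\kappa y)$. Each coordinate has mean zero and is $\kappa\Delta$-Lipschitz in $y$ by Lemma~\ref{lem:stable}. Since $\kappa\Delta\sigma=1$, Fact~\ref{fact:lsi} shows that it is $1$-subgaussian.
\end{proof}

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}
\begin{proof}
The right side of \eqref{eq:env} equals $\exp(-\|y\|^2/(2\sigma^2)-\Xi_x(y))$, where
\begin{equation}\label{eq:xi}
\Xi_x(y)=\min_{w\in[0,1]^n}\bigl\{\eta\Psi(w-\kappa y)+\eta J_x(w)-U(w)\bigr\}.
\end{equation}
This function is finite and bounded below, so $g_x$ is well defined.

\emph{Privacy.} For neighbors $x,x'$ and $w\in[0,1]^n$, we have $|J_x(w)-J_{x'}(w)|\le1+K$. Hence $|\Xi_x-\Xi_{x'}|\le\eta(1+K)$ everywhere. The logarithms of the normalizing constants differ by at most the same amount. By \eqref{eq:rel}, $|\ln g_x-\ln g_{x'}|\le2\eta(1+K)\le\epsilon$.

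\emph{Convexity.} Since $\nabla^2U\preceq\eta I$, the function $\eta J_x-U$ is $\eta$-strongly convex. The objective in \eqref{eq:xi} is thus jointly convex in $(w,y)$, and $\Xi_x$ is convex. For each $y$ the minimizer $w^*(y)$ is unique, and by compactness it is continuous in $y$. The objective and its gradient in $y$ are jointly continuous. By Danskin's envelope theorem, $\Xi_x$ is continuously differentiable, and its gradient is that of the objective in $y$, evaluated at $w^*(y)$. Put $\delta(y)=w^*(y)-x$. Using \eqref{eq:yscore} and the fact that $h$ is $1$-Lipschitz,
\begin{equation}\label{eq:scoregap}
\|\nabla_y\ln f_x(y)-\nabla_y\ln g_x(y)\|
=\frac{\|h(x-\kappa y)-h(w^*(y)-\kappa y)\|}{\sigma^2}\le\frac{\|\delta(y)\|}{\sigma^2}.
\end{equation}

\emph{The displacement $\delta$.} The Hessian of $w\mapsto\ln f_w(y)$ is at most $\eta I$, because $\Psi$ is convex and $\nabla^2U\preceq\eta I$. The point $w^*$ is at least as good as $x$ in \eqref{eq:env}, and $J_x(x)=0$. Consequently,
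\[
\eta\|\delta\|^2+\eta K\|\delta\|_1\le\ln f_{w^*}(y)-\ln f_x(y)\le\eta\ip\xi\delta+\frac\eta2\|\delta\|^2 .
\]
It follows that $\frac12\|\delta\|^2\le\sum_i(|\xi_i|-K)_+|\delta_i|$, and the Cauchy--Schwarz inequality gives
\[
\|\delta\|^2\le4\sum_{i=1}^n(|\xi_i|-K)_+^2 .
\]
We now average under the reference density $f_x$. By Lemma~\ref{lem:ref},
\[
\E_{f_x}(|\xi_i|-K)_+^2\le\int_0^\infty4\tau\,e^{-(K+\tau)^2/2}\,d\tau\le4e^{-K^2/2}.
\]
Therefore $\E_{f_x}\|\delta\|^2\le16ne^{-K^2/2}$.

\emph{The mean.} Apply \eqref{eq:meanshift} with $\nu=g_x$ and $\nu'=f_x$, and use \eqref{eq:scoregap}. Since $e^{-K^2/4}=e^{-\lambda}=R/(en)$,
\[
\|\tilde\mu(x)-\mu(x)\|\le4\sqrt n\,e^{-K^2/4}\le\frac{3R}{2\sqrt n}.
\]
As $R\le n$, this and \eqref{eq:refbias} give $\|\tilde\mu(x)\|\le3\sqrt n$. Every query has norm at most $\sqrt n$, so
\[
(1+\kappa)\|\tilde\mu(x)-\mu(x)\|_\Q\le\frac76\cdot\frac32R\le2B .
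\]
Adding the bias in \eqref{eq:refbias} proves \eqref{eq:envbias}.
\end{proof}

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
\begin{proof}
Round each $y_i/(60\sigma)$ to its floor or ceiling $\zeta_i$, independently and without bias. Let $\mathcal Z=\{\zeta\in\mathbb Z^n:\|\zeta\|_1\le n/10\}$. Then
\[
|\mathcal Z|\le10^{n/10}\sum_{\zeta\in\mathbb Z^n}10^{-\|\zeta\|_1}=\Bigl(10^{1/10}\cdot\frac{11}9\Bigr)^n\le2^n .
\]
Fix an injection of $\mathcal Z$ into $\{0,1\}^n$. Let $Y$ encode $\zeta$ if $\zeta\in\mathcal Z$, and the zero vector otherwise. The estimator decodes $Y$ to a vector $\zeta'$ and returns the point of $q(\{0,1\}^n)$ nearest to $(1+\kappa)\ip q{60\sigma\zeta'}$. On unused strings it returns $0$.

We first bound $\Pr\{\zeta\notin\mathcal Z\}$. By Lemma~\ref{lem:env}, Fact~\ref{fact:lsi} applies to $g_x$. Each $y_i$ has variance at most $\sigma^2$, so $\E\|y\|\le3\sqrt n+\sigma\sqrt n\le2\sigma\sqrt n$. Concentration of $\|y\|$ gives $\Pr\{\|y\|>3\sigma\sqrt n\}\le e^{-n/2}$. Given any $y$ with $\|y\|\le3\sigma\sqrt n$, the variables $|\zeta_i|$ are independent, each lies in an interval of length one, and their sum has mean $\|y\|_1/(60\sigma)\le n/20$. By Hoeffding's inequality,
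\[
\Pr\{\zeta\notin\mathcal Z\}\le e^{-n/2}+e^{-n/200}\le2e^{-n/200}.
\]

The variable $\ip q{y-\tilde\mu(x)}$ is $\sigma\sqrt n$-subgaussian. Given $y$, the rounding error $\ip q{60\sigma\zeta-y}$ is $30\sigma\sqrt n$-subgaussian. Together with \eqref{eq:envbias}, this yields
\[
\bigl(\E|(1+\kappa)\ip q{60\sigma\zeta}-q(x)|^p\bigr)^{1/p}\le5B+C\sigma\sqrt{pn}\le CB .
\]
When $\zeta\in\mathcal Z$, the proper estimator has at most twice the error inside this expectation. Otherwise its error is at most $n$, which contributes at most
\[
2ne^{-n/(200p)}\le2\sqrt{200pn}\le CB
\]
to the $p$th moment norm. Here we used $e^{-\tau}\le\tau^{-1/2}$ for $\tau>0$, and $B\ge\sqrt{pn}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
\begin{proof}
Fix a private mechanism $\M$ and real-valued estimators whose errors have $p$th moment norm at most $D$ for every database and every query in $\Q_{a,b}$. We describe output distributions by densities with respect to the sum of the finitely many laws of $\M(x)$.

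\emph{The hard distribution.} Let $r$ be the least power of two with
\begin{equation}\label{eq:r}
r\ge\max\bigl\{1,\ \theta\epsilon b\sqrt{a/p},\ \theta^2\epsilon^2ab/p\bigr\},
\end{equation}
and let $M=\max\{b,r\}$. Form a $b\times r$ sign matrix $H$ by listing the columns of $H_b$ cyclically. If $r\le b$, then $H^{\mathsf T}H=bI$. If $r\ge b$, then $HH^{\mathsf T}=rI$. In both cases $H$ has operator norm $\sqrt M$.

Let $G$ be an $a\times r$ matrix of independent standard Gaussians, and set
\[
Z=\frac{GH^{\mathsf T}}{\sqrt r},\qquad \pi_{ij}=\theta\Bigl(1+\frac12\sin Z_{ij}\Bigr).
\]
The derivative of the map $G\mapsto\pi$ has operator norm at most
\begin{equation}\label{eq:lip}
\Lambda=\frac\theta2\sqrt{M/r}
\end{equation}
with respect to the Frobenius norms. Given $G$, draw independent bits $X_{ij}$ with means $\pi_{ij}$, and let $Y=\M(X)$.

\emph{The release says little about some column of $G$.} Let $P_\pi$ be the density of $Y$ given $\pi$. For a fixed pair $(i,j)$, write $P_\pi=\pi_{ij}P^1+(1-\pi_{ij})P^0$, where $P^1$ and $P^0$ also condition on the value of $X_{ij}$. We claim that
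\begin{equation}\label{eq:fisher}
\E_{P_\pi}\Bigl(\frac{\partial\ln P_\pi}{\partial\pi_{ij}}\Bigr)^2=\int\frac{(P^1-P^0)^2}{P_\pi}\le4\epsilon^2 .
\end{equation}
Indeed, $P^1$ and $P^0$ are mixtures, with the same weights, of output densities on neighbors. Under pure privacy, $|P^1-P^0|\le(e^\epsilon-1)\min\{P^0,P^1\}\le2\epsilon P_\pi$, which gives the claim. Under the concentrated privacy of Section~\ref{sec:general}, the bound of order two and joint convexity of the $\chi^2$ divergence give $\int(P^1-P^0)^2/P^0\le e^{\epsilon^2}-1\le2\epsilon^2$. The claim then follows from $P_\pi\ge P^0/2$.

The posterior of $G$ given $Y=y$ has density proportional to $P_{\pi(G)}(y)$ with respect to the standard Gaussian measure. Since $0<\pi_{ij}<1$, this density is smooth and positive for almost every output. Apply part 1 of Fact~\ref{fact:lsi} to it and average over $Y$. By \eqref{eq:lip} and \eqref{eq:fisher},
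\[
I(G;Y)\le\frac12\E\|\nabla_G\ln P_{\pi(G)}(Y)\|^2\le2\Lambda^2\epsilon^2ab\le\frac{\theta^2\epsilon^2abM}r .
\]
The columns of $G$ are independent, so $\sum_kI(G_{\cdot k};Y)\le I(G;Y)$. Fix an index $k$ that minimizes the summand, and set $s_i=\operatorname{sign}(G_{ik})$ and $t_j=H_{jk}$. Then
\begin{equation}\label{eq:info}
I(s;Y)\le\frac{\theta^2\epsilon^2abM}{r^2}\le p .
\end{equation}
The last step uses the second term of \eqref{eq:r} if $M=b$, and the third if $M=r$.

\emph{That column has a large effect on the answers.} For $s'\in\{-1,1\}^a$, define
\[
W(s',x)=\sum_{i=1}^a\sum_{j=1}^bs'_it_j(x_{ij}-\theta).
\]
Also put
\[
A=\frac{\theta ab}{7\sqrt r},\qquad v=\frac32\theta ab+\Lambda^2ab .
\]
The number $r$ is at most twice the maximum in \eqref{eq:r}. Since $\epsilon\le1$ and $p\le\theta^2a$,
\[
\frac r{\theta ab}\le2\max\Bigl\{\frac1{\theta a},\ \frac1{\sqrt{ap}},\ \frac\theta p\Bigr\}=\frac{2\theta}p .
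\]
Using $M\le b+r$, we obtain
\begin{equation}\label{eq:snr}
\frac v{A^2}=49\Bigl(\frac{3r}{2\theta ab}+\frac M{4ab}\Bigr)
\le49\Bigl(\frac{7r}{4\theta ab}+\frac1{4a}\Bigr)\le\frac{200\theta}p=\frac1{500p}.
\end{equation}

Given $G_{ik}$, the variable $Z_{ij}$ is Gaussian with mean $t_jG_{ik}/\sqrt r$ and variance $1-1/r$. Hence, by $\sin\tau\ge\tau-\tau^3/6$ for $\tau\ge0$,
\[
\E[s_it_j(X_{ij}-\theta)]=\frac\theta2e^{-(1-1/r)/2}\,\E\sin\frac{|G_{ik}|}{\sqrt r}
\ge\frac\theta2e^{-1/2}\cdot\frac23\sqrt{\frac2{\pi r}}\ge\frac\theta{7\sqrt r}.
\]
Thus $\E W(s,X)\ge A$.

Let $N_i=\sum_jt_j(X_{ij}-\theta)$. Its conditional variance given $G$ is at most $\frac32\theta b$. Its conditional mean is a centered, $\Lambda\sqrt b$-Lipschitz function of $G$. By Fact~\ref{fact:lsi}, $\E N_i^2\le\frac32\theta b+\Lambda^2b$. The variables $s_iN_i$ are independent and sum to $W(s,X)$, so $\operatorname{Var}W(s,X)\le v$. Chebyshev's inequality and \eqref{eq:snr} give
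\begin{equation}\label{eq:planted}
\Pr\{W(s,X)<3A/4\}\le16v/A^2\le0.032 .
\end{equation}

\emph{An unrelated sign vector has a small effect.} Let $\bar s$ be uniform on $\{-1,1\}^a$ and independent of $(G,X,Y)$. For $|\tau|\le1$,
\[
\E[e^{\tau(X_{ij}-\pi_{ij})}\mid G]\le\exp\bigl(\pi_{ij}(e^\tau-1-\tau)\bigr)\le e^{3\theta\tau^2/2}.
\]
Given $\bar s$, the sum $\sum_{i,j}\bar s_it_j(\pi_{ij}-\theta)$ is a centered, $\Lambda\sqrt{ab}$-Lipschitz function of $G$. Combining these two statements with Fact~\ref{fact:lsi} yields $\E e^{\tau W(\bar s,X)}\le e^{\tau^2v}$ for $|\tau|\le1$. Since $v\ge A$, we may take $\tau=A/(8v)$, and \eqref{eq:snr} gives
\begin{equation}\label{eq:null}
\Pr\{W(\bar s,X)>A/4\}\le e^{-A^2/(64v)}\le e^{-7p}.
\end{equation}

\emph{Accurate estimators would tell the two cases apart.} For any $s'$, split $[a]$ according to $s'$ and $[b]$ according to $t$. This writes $W(s',x)$ as a signed sum of four queries in $\Q_{a,b}$, plus a term that does not depend on $x$. Substituting their estimators gives a function $\widehat W(s',Y)$ whose error has $p$th moment norm at most $4D$ for every fixed $(s',x)$. Given $X$, the output $Y$ is independent of $s$ and of $\bar s$. The same error bound therefore holds with either of them in place of $s'$.

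Suppose that $D\le A/(16e^7)$. By Markov's inequality, the error of $\widehat W$ is at least $A/4$ with probability at most $e^{-7p}$. Together with \eqref{eq:planted} and \eqref{eq:null}, this implies
\[
\Pr\{\widehat W(s,Y)>A/2\}\ge0.9,\qquad \Pr\{\widehat W(\bar s,Y)>A/2\}\le2e^{-7p}.
\]
The law of $(\bar s,Y)$ is the product of the marginals of $(s,Y)$. The data processing inequality now gives
\[
I(s;Y)\ge0.9\,(7p-\ln2)-\ln2>p,
\]
which contradicts \eqref{eq:info}. Hence $D>A/(16e^7)$, and by the choice of $r$,
\[
D\ge\frac{c\,ab}{\sqrt r}\ge c\min\biggl\{ab,\ (pa)^{1/4}\sqrt{\frac{ab}\epsilon},\ \frac{\sqrt{pab}}\epsilon\biggr\}=cR_{\epsilon,p}(ab,a).\qedhere
\]
\end{proof}

\end{document}
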